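# Persistent and Generic Local Minima in Sparse Minimum-gain Pole Placement: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of assigning some or all poles of an LTI system by a sparse static state feedback of least Frobenius norm. The poles may be repeated, and the closed loop Jordan structure is free. We give three explicit conditions (stationarity, regularity and positivity) that involve no eigenvectors and can be checked in polynomial time for rational data. For every plant, they are necessary and sufficient for a feedback to be a persistent local minimum, that is, one that moves differentiably with the state matrix and stays optimal in a fixed neighborhood. No controllability or regularity is assumed. For every input matrix, sparsity pattern and set of poles, and all state matrices outside a proper algebraic set, they are necessary and sufficient for ordinary local optimality. For these plants, every locally optimal closed loop has one Jordan block per prescribed pole. Finally, deciding ordinary local optimality for unrestricted plants is co-NP-hard, even at a regular stationary point with distinct real poles.

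## I. Introduction

Pole placement shapes the dynamics of the LTI system

$$\mathcal Dx=Ax+Bu,\qquad u=Fx,$$

through the eigenvalues of $A+BF$. Here $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and $\mathcal D$ is the time derivative or the forward shift. When many feedbacks give the desired eigenvalues, the minimum-gain eigenvalue assignment problem (MGEAP) asks for the smallest one. In the sparse MGEAP, specified entries of $F$ must also vanish, as happens when each controller measures only some states.

The main theorem of Katewa and Pasqualetti [1] describes the local minima of the sparse MGEAP by a stationarity equation in the closed loop eigenvectors, a rank condition and a Hessian condition. It is stated as an equivalence. Its proof, however, assumes the rank condition and establishes only sufficiency of the Hessian condition. Each of the three conditions can fail at a local minimum (Section IV). Moreover, [1] fixes the Jordan structure in advance, although for repeated poles this structure is part of the design freedom. In this paper we determine which local minima such conditions characterize, with the Jordan structure left free.

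**Related work** For a fixed Jordan structure and no sparsity, the pole placing feedbacks are parametrized in [2], [3]. Matrices with prescribed eigenvalues also appear in matrix nearness problems. Mailybaev [4] computes nearby matrices with one Jordan block of given size. Noferini and Poloni [5, Sec. 4.5.4] use Schur forms to allow all Jordan structures in the unstructured problem. Lalhriatpuia, Saha and Sharma [6] treat structured perturbations by enumerating Jordan configurations. These works provide parametrizations and numerical methods, whereas we seek exact optimality conditions.

With a free Jordan structure, the constraint gradients are dependent wherever a prescribed pole has several Jordan blocks. Burke and Overton [7] described the structure of regular subgradients of spectral functions at such complex matrices. Lemma 4 below is a real counterpart of their result that also identifies the multipliers for partial assignment. Its proof uses the invariant subspace criterion of Brickman and Fillmore [8].

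In nonlinear programming, regularity and second-order sufficiency imply smooth dependence on the data [9], and our notion of persistence is a differentiable variant of full stability [10]. Regularity is easily seen to be necessary for differentiable dependence if the right sides of the constraints may be perturbed. Here the poles stay fixed, and at a singular point the gradients are dependent even with respect to $(A,F)$ jointly. The converse therefore needs another argument.

The use of Sard's theorem for generic optimality conditions goes back to [11]. The semialgebraic theory of [12] applies to our problem and gives generic conditions in terms of an unspecified active manifold. Our generic result identifies that manifold and makes the conditions explicit. The hardness proof follows the copositivity idea of Murty and Kabadi [13].

**Contribution** We prove three results. First, for every plant, our conditions characterize the persistent local minima, so regularity becomes a conclusion. Second, for generic $A$ they characterize all local minima, and they determine the optimal Jordan structure. Third, unless P = NP, no polynomial-time test characterizes all local minima for all plants. The first two results allow any $B$, any sparsity pattern, any multiplicities and partial assignment.

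**Paper organization** Section II states the problem. Section III proves the optimality conditions and their consequences. Section IV treats local minima that are not persistent, and Section V concludes.

## II. Sparse MGEAP formulation

### A. Notation and preliminary properties

Matrices carry the inner product $\langle Y,E\rangle=\operatorname{tr}(Y^{\mathsf T}E)$ and its norm $\|\cdot\|$. The symbol $\circ$ denotes the entrywise product, and $\chi_M(s)=\det(sI-M)$. For a rational function $g$, $[s^{-1}]g$ is the coefficient of $s^{-1}$ in its expansion at infinity. We use the following standard facts.

**P.1** (Sard) The critical values of a smooth map between manifolds form a null set. In particular, the image is null if the domain has smaller dimension than the target.

**P.2** Sets defined by first-order formulas over $\mathbb R$ are semialgebraic. A null semialgebraic set lies in a proper algebraic set [14].

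**P.3** The similarity orbit of a real $d\times d$ matrix is a submanifold whose codimension is the dimension of its centralizer. This dimension is at least $d$, with equality exactly when each eigenvalue has one Jordan block [15].

**P.4** At a local minimum of a smooth equality constrained problem with surjective constraint Jacobian, a Lagrange multiplier exists. The Hessian of the Lagrangian is positive semidefinite on the kernel of the Jacobian.

**P.5** (Finsler) If a symmetric $H$ is positive definite on $\ker J^*$, then $H+\sigma JJ^*>0$ for large $\sigma$.

### B. Sparse MGEAP with free Jordan structure

Fix $B$, a pattern $\bar{\mathsf F}\in\{0,1\}^{m\times n}$, and a real monic polynomial $p$ of degree $k$, $1\le k\le n$, whose roots are the desired poles. Let

$$\mathcal F=\{F\in\mathbb R^{m\times n}:F=\bar{\mathsf F}\circ F\},\qquad \mathcal M=\{M\in\mathbb R^{n\times n}:p\text{ divides }\chi_M\},$$

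and let $\nu=\dim\mathcal F$. The problem for the plant $A$ is

$$\min_{F\in\mathcal F}\ \tfrac12\|F\|^2\qquad\text{s.t.}\quad A+BF\in\mathcal M. \tag{1}$$

Its feasible set is closed, so a global minimum exists whenever that set is nonempty. The adjoint of $F\mapsto BF$ on $\mathcal F$ is

$$\mathcal B^*Y=\bar{\mathsf F}\circ(B^{\mathsf T}Y).$$

**Remark 1 (Relation to the eigenvector formulation).** In [1] the constraint is $(A+BF)X=X\Lambda$ with $X$ invertible. If $k=n$ and the poles are distinct, this gives the same feasible feedbacks as (1). For repeated poles, (1) optimizes over all Jordan forms $\Lambda$ at once. □

**Definition 1 (Persistent local minimum).** A feedback $\hat F$ is a *persistent local minimum* for $A$ if there are open sets $\mathcal U\subseteq\mathbb R^{n\times n}$ and $\mathcal W\subseteq\mathcal F$, with $A\in\mathcal U$, and a differentiable map $F(\cdot):\mathcal U\to\mathcal W$ such that:

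- $F(A)=\hat F$;
- for each $A'\in\mathcal U$, $F(A')$ has least norm among the feedbacks in $\mathcal W$ that are feasible for $A'$, and is itself feasible.

For $M\in\mathcal M$, let $h_M=\chi_M/p$. Let $P$ be the real spectral projector of $M$ associated with the roots of $p$, and write $M=M_1\oplus M_2$ on $\operatorname{range}P\oplus\ker P$. Let $\mathcal P\cong\mathbb R^k$ be the space of real polynomials of degree less than $k$, and define

$$\mathcal N(M)=\{(qh_M)(M)^{\mathsf T}:q\in\mathcal P\},\qquad \mathcal C(M)=\{Z^{\mathsf T}:ZM=MZ,\ Z=ZP\},$$

where $Z$ is real. Since $\chi_{M_2}$ divides $h_M$, we have $\mathcal N(M)\subseteq\mathcal C(M)$.

**Definition 2 (Transversality).** A feasible $F$ is *transversal* if $\mathcal B^*$ is injective on $\mathcal C(A+BF)$.

## III. Solution to the sparse MGEAP

We first write the constraint as $k$ polynomial equations. For $q\in\mathcal P$ and $M\in\mathbb R^{n\times n}$, set

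$$\varphi_q(M)=-[s^{-1}]\frac{q(s)\chi_M(s)}{p(s)},\qquad c=(\varphi_1,\varphi_s,\dots,\varphi_{s^{k-1}}).$$

**Lemma 2 (Derivatives of the constraints).** *We have $\mathcal M=c^{-1}(0)$. If $M\in\mathcal M$ and $w=qh_M=\sum_jw_js^j$, then $\nabla\varphi_q(M)=w(M)^{\mathsf T}$ and*

$$\nabla^2\varphi_q(M)[E,E]=\sum_{a,b\ge0}w_{a+b+1}\Big(\operatorname{tr}(M^aEM^bE)-\operatorname{tr}(M^aE)\operatorname{tr}(M^bE)\Big). \tag{2}$$

*Proof.* If $p$ divides $\chi_M$, then $q\chi_M/p$ is a polynomial, so $c(M)=0$. Otherwise the remainder is nonzero, of some degree $d<k$, and $q=s^{k-1-d}$ gives $\varphi_q(M)\ne0$.

With $R=(sI-M)^{-1}=\sum_{a\ge0}M^as^{-a-1}$,

$$\chi_{M+tE}=\chi_M\Big(1-t\operatorname{tr}(RE)+\tfrac{t^2}2\big[(\operatorname{tr}RE)^2-\operatorname{tr}(RERE)\big]+O(t^3)\Big).$$

Multiply by $-q/p$ and take the coefficient of $s^{-1}$. ∎

Partition $\mathcal M$ into *Jordan classes* according to the sizes of the Jordan blocks at each root of $p$. There are finitely many classes, and they are semialgebraic. Let $\Sigma_0$ be the class in which each root has a single block, of size equal to its multiplicity in $p$.

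**Lemma 3 (Jordan classes).** *Each class $\Sigma$ is a submanifold. Its normal space at $M$ is $\mathcal C(M)$, and its tangent space is*

$$\mathcal T(M)=\{\Omega M-M\Omega+(I-P)U(I-P):\Omega,U\in\mathbb R^{n\times n}\}.$$

*If $\Sigma\ne\Sigma_0$, then $\dim\mathcal C(M)>k$. If $\Sigma=\Sigma_0$, then $q\mapsto\nabla\varphi_q(M)$ is a bijection from $\mathcal P$ onto $\mathcal C(M)$.*

*Proof.* The identity $\mathcal T(M)^\perp=\mathcal C(M)$ follows from cyclicity of the trace.

For $M'$ near $M$, let $P'$ be the spectral projector of $M'$ that continues $P$. Conjugation by $P'P+(I-P')(I-P)$ brings $M'$ smoothly to a form $M_1'\oplus M_2'$, and it fixes matrices already in that form. Hence $M'\mapsto M_1'$ is a submersion near $M$. Locally, $\Sigma$ is the preimage of the orbit of $M_1$. By P.3 it is a submanifold of codimension $\dim\mathcal C(M)$. Its tangent space contains $\mathcal T(M)$, and so equals it.

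The size of $M_1$ is at least $k$. Thus P.3 gives $\dim\mathcal C(M)\ge k$, with equality exactly on $\Sigma_0$. On $\Sigma_0$, the minimal polynomial of $M_1$ is $p$ and $h_M(M_1)$ is invertible. Therefore $q\mapsto(qh_M)(M)$ is injective. ∎

For a fixed Jordan structure, multipliers range over $\mathcal C(M)$. The next lemma shows that freeing the structure confines them to $\mathcal N(M)$. Call a real matrix $E$ *admissible* at $M$ if $E=PEP$ and $M+tE\in\mathcal M$ for all real $t$.

**Lemma 4 (Polynomial multipliers).** *Let $M\in\mathcal M$. If $Y\in\mathcal C(M)$ is orthogonal to every admissible $E$, then $Y\in\mathcal N(M)$. Consequently, if a function $v$ is differentiable at $M$ and $v|_{\mathcal M}$ has a local extremum there, then $\nabla v(M)\in\mathcal N(M)$.*

*Proof.* Put $Z=Y^{\mathsf T}$. Let $\lambda$ be a root of $p$ of multiplicity $\kappa$, and let $V$ be the real spectral subspace of $M$ for $\{\lambda,\bar\lambda\}$. It is invariant under $Z$.

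If $\lambda$ is real, set $\mathbb K=\mathbb R$. Otherwise set $\mathbb K=\mathbb C$, and make $V$ a complex space by letting $\lambda$ act as the semisimple part of $M|_V$. In both cases $Z|_V$ is $\mathbb K$-linear and $M|_V=\lambda+N$ with $N$ nilpotent. Also $d=\dim_{\mathbb K}V\ge\kappa$. In Steps 1–3 we work on $V$, over $\mathbb K$.

*Step 1: $Z$ preserves every $N$-invariant subspace.* Let $W'\subseteq W$ be invariant, with $\dim W=\kappa$. Let $y$ be a linear functional vanishing on $W'$. Take $x\in W'$, or any $x\in V$ if $W'=W$, and let $E$ be the map $z\mapsto y(z)x$.

The map $N+tE$ preserves $W'$ and $W$, and it induces the same maps as $N$ on $W'$ and $W/W'$. It is therefore nilpotent on $W$. So $E$, extended by zero on the other spectral subspaces, is admissible. This gives $y(Zx)=0$. (If $\mathbb K=\mathbb C$, the real trace of $ZE$ is $2\operatorname{Re}y(Zx)$, and we use both $x$ and $ix$.) We conclude that

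$$ZV\subseteq W,\qquad ZW'\subseteq W'. \tag{3}$$

Every invariant subspace contains, or is contained in, an invariant subspace of dimension $\kappa$. The claim follows.

*Step 2: $Z$ is a polynomial in $N$* (cf. [8]). Let $v_1,\dots,v_l$ generate the chains of a Jordan basis, with $v_1$ generating a longest chain. By Step 1, $Zv_1=g(N)v_1$ for some polynomial $g$. Put $Z'=Z-g(N)$.

For $i>1$, the vector $Z'v_i=Z'(v_1+v_i)$ lies in the span of the $i$-th chain. It also equals $g_i(N)(v_1+v_i)$ for some polynomial $g_i$. Hence $g_i(N)v_1=0$, so $g_i(N)=0$ and $Z'v_i=0$. Since $Z'$ commutes with $N$, we get $Z'=0$.

*Step 3: Divisibility.* Suppose $Z\ne0$ on $V$, and write $Z=N^ju(N)$ with $u(0)\ne0$. Then $0\ne N^jv_1\in ZV$. Deleting $v_1,\dots,N^jv_1$ from the Jordan basis leaves a basis of an invariant subspace of dimension $d-j-1$ that does not contain $ZV$. By (3), $d-j-1<\kappa$, that is, $j\ge d-\kappa$.

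On $V$, $h_M(M)$ is $N^{d-\kappa}$ times an invertible polynomial in $N$. Therefore $Z|_V=(q_\lambda h_M)(\lambda+N)$ for some $q_\lambda\in\mathbb K[s]$, which matters only modulo $(s-\lambda)^\kappa$. If $Z|_V=0$, take $q_\lambda=0$.

*Step 4: Assembly.* Choose conjugate residues at conjugate roots. The Chinese remainder theorem gives a real $q\in\mathcal P$ with these residues. Both $Z$ and $h_M(M)$ vanish on $\ker P$, so $Z=(qh_M)(M)$.

For the last assertion, $\nabla v(M)$ is orthogonal to $\mathcal T(M)$ and to all admissible directions. Apply Lemma 3 and the first assertion. ∎

Define a linear map $J_M:\mathcal P\to\mathcal F$, a subspace $\mathcal K_M\subseteq\mathcal F$, and a symmetric operator $H_{M,q}$ on $\mathcal F$ by

$$J_Mq=\mathcal B^*\nabla\varphi_q(M),\qquad \mathcal K_M=\ker J_M^*,\qquad \langle\Delta,H_{M,q}\Delta\rangle=\|\Delta\|^2+\nabla^2\varphi_q(M)[B\Delta,B\Delta].$$

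With $M=A+BF$, the map $J_M^*$ is the Jacobian of $F\mapsto c(A+BF)$, and $H_{M,q}$ is the Hessian of the Lagrangian. The stationarity equations are

$$F+J_{A+BF}\,q=0,\qquad c(A+BF)=0. \tag{4}$$

Their Jacobian in $(F,q)$ is $\left[\begin{smallmatrix}H_{M,q}&J_M\\J_M^*&0\end{smallmatrix}\right]$. It is invertible if $J_M$ is injective and the form $H_{M,q}$ is nonsingular on $\mathcal K_M$.

**Lemma 5 (Generic plants).** *Let $\mathcal E$ be the set of matrices $A$ that violate at least one of the following properties:*

- *(N1) every feasible feedback is transversal;*
- *(N2) at every real solution of (4), $M=A+BF\in\Sigma_0$ and $H_{M,q}$ is nonsingular on $\mathcal K_M$;*
- *(N3) problem (1) has at most one global minimum.*

*If $A$ satisfies (N1), then $A+BG\notin\mathcal E$ for almost every $G\in\mathcal F$. Moreover, $\mathcal E$ lies in a proper algebraic subset of $\mathbb R^{n\times n}$.*

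*Proof.* Let $A$ satisfy (N1), and let $\mathcal V$ be its feasible set. The feasible set for $A+BG$ is $\mathcal V-G$, with the same closed loop matrices. Thus (N1) holds for every $A+BG$.

By Lemma 3, transversality means $\mathcal T(M)+B\mathcal F=\mathbb R^{n\times n}$. Hence $\mathcal V_\Sigma=\{K\in\mathcal F:A+BK\in\Sigma\}$ is empty or a manifold of dimension $\nu-\operatorname{codim}\Sigma$. Define

$$\Psi_\Sigma:\mathcal V_\Sigma\times\mathcal P\to\mathcal F,\qquad \Psi_\Sigma(K,q)=K+J_{A+BK}\,q.$$

For $K\in\mathcal V_\Sigma$, the pair $(K-G,q)$ solves (4) for $A+BG$ exactly when $\Psi_\Sigma(K,q)=G$.

If $\Sigma\ne\Sigma_0$, the domain has dimension less than $\nu$, so the image is null. If $\Sigma=\Sigma_0$, the domain has dimension $\nu$ and tangent space $\mathcal K_M\times\mathcal P$, and

$$D\Psi_{\Sigma_0}(\Delta,q')=H_{M,q}\Delta+J_Mq'.$$

If $H_{M,q}$ is singular on $\mathcal K_M$, some nonzero $\Delta\in\mathcal K_M$ satisfies $H_{M,q}\Delta\in\mathcal K_M^\perp=\operatorname{range}J_M$. The point $(K,q)$ is then critical. By P.1, (N2) holds for almost every $G$.

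If $\mathcal V\neq\emptyset$, the global minima for $A+BG$ correspond to the points of $\mathcal V$ nearest to $G$. Each such point is a subgradient at $G$ of the finite convex function $G\mapsto\sup_{K\in\mathcal V}(\langle G,K\rangle-\frac12\|K\|^2)$. This function is differentiable almost everywhere, which gives (N3) for almost every $G$.

Finally, (N1) holds whenever $A$ is a regular value of every map $\Sigma\times\mathcal F\ni(M,F)\mapsto M-BF$. By P.1 this covers almost every $A$. The set $\mathcal E$ is semialgebraic by P.2. By the first assertion and Fubini's theorem, $\{(A,G):A+BG\in\mathcal E\}$ is null. Its sections at fixed $G$ are translates of $\mathcal E$, so $\mathcal E$ is null, and P.2 completes the proof. ∎

We can now state the main result.

**Theorem 6 (Optimality conditions).** *Let $B$, $\bar{\mathsf F}$ and $p$ be arbitrary as in Section II. Let $\hat F$ be feasible for (1), and let $M=A+B\hat F$. Consider the following conditions, for some $q\in\mathcal P$:*

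$$\hat F=-\bar{\mathsf F}\circ\big(B^{\mathsf T}(qh_M)(M)^{\mathsf T}\big), \tag{5a}$$

$$\bar{\mathsf F}\circ\big(M^jh_M(M)B\big)^{\mathsf T},\quad 0\le j<k,\quad\text{are linearly independent}, \tag{5b}$$

$$\langle\Delta,H_{M,q}\Delta\rangle>0\quad\text{for all nonzero }\Delta\in\mathcal K_M. \tag{5c}$$

*(i) For every $A$, $\hat F$ is a persistent local minimum if and only if (5a)–(5c) hold.*

*(ii) For every $A\notin\mathcal E$, and hence outside a proper algebraic set, $\hat F$ is a local minimum if and only if (5a)–(5c) hold. For these $A$ it is equivalent to require only (5a) and $H_{M,q}\ge0$ on $\mathcal K_M$.*

*(iii) For every $A$, a transversal local minimum satisfies (5a), whether or not (5b) holds.*

*Proof.* Condition (5a) reads $\hat F=-J_Mq$, and (5b) says that $J_M$ is injective. We prove (iii), then sufficiency in (i), then (ii), and finally necessity in (i).

*Part (iii):* Fix an admissible $E$, possibly zero, and set

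$$\Theta(\Omega,U,t,\Delta)=e^{\Omega}\big(M+tE+(I-P)U(I-P)\big)e^{-\Omega}-M-B\Delta,\qquad\Delta\in\mathcal F.$$

Since $p$ is coprime to $\chi_{M_2}$, it divides the characteristic polynomial of $M+tE$ on $\operatorname{range}P$. So the first term of $\Theta$ always lies in $\mathcal M$. The origin is thus a local minimum of $\frac12\|\hat F+\Delta\|^2$ subject to $\Theta=0$.

By transversality, $D\Theta(0)$ is onto. Then P.4 gives a multiplier $Y$ with

$$Y\in\mathcal C(M),\qquad \hat F+\mathcal B^*Y=0,\qquad\langle Y,E\rangle=0.$$

By transversality again, the first two relations determine $Y$. The same $Y$ therefore serves for every admissible $E$. Lemma 4 gives $Y\in\mathcal N(M)$, which is (5a).

*Sufficiency in (i):* This is the classical argument [9]. By the implicit function theorem, (4) has a locally unique analytic solution $(F(A'),q(A'))$ for $A'$ near $A$, equal to $(\hat F,q)$ at $A$. Take $\sigma$ from P.5 and consider

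$$F\mapsto\tfrac12\|F\|^2+\varphi_{q(A')}(A'+BF)+\tfrac\sigma2\|c(A'+BF)\|^2.$$

Its Hessian at $(A,\hat F)$ is $H_{M,q}+\sigma J_MJ_M^*>0$. For $A'$ near $A$, this function is therefore strictly convex on a fixed ball $\mathcal W$ around $\hat F$. It is stationary at $F(A')$, and it equals the cost at feasible points. Hence $F(A')$ is the unique feasible minimizer in $\mathcal W$.

*Part (ii):* Let $A\notin\mathcal E$. If (5a) holds, then $M\in\Sigma_0$ by (N2), and (5b) follows from (N1) and Lemma 3. A local minimum satisfies (5a) by (iii), hence (5b), and hence $H_{M,q}\ge0$ on $\mathcal K_M$ by P.4. Condition (5a) and semidefiniteness imply (5c) by (N2). Lastly, (5a)–(5c) imply local optimality by the previous paragraph.

*Necessity in (i):* Let $\mathcal U$, $\mathcal W$ and $F(\cdot)$ be as in Definition 1. Put $M(A')=A'+BF(A')$ and $v(A')=\frac12\|F(A')\|^2$.

*Step 1: (5a) holds at every $A'\in\mathcal U$.* Write $M'=M(A')$. For $M''\in\mathcal M$ near $M'$, the feedback $F(A')$ is feasible for the plant $A'+M''-M'$. Thus

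$$v(A'+M''-M')\le v(A'),$$

and Lemma 4 gives $\nabla v(A')\in\mathcal N(M')$.

For small $G\in\mathcal F$, the feedback $F(A')-G$ lies in $\mathcal W$ and is feasible for $A'+BG$. So $v(A'+BG)\le\frac12\|F(A')-G\|^2$, with equality at $G=0$. Differentiating at $G=0$ yields

$$F(A')=-\mathcal B^*\nabla v(A')\in\operatorname{range}J_{M(A')}. \tag{6}$$

*Step 2: If (5b) holds at some $A'\in\mathcal U$, so does (5c).* For $A''$ near $A'$, the map $J_{M(A'')}$ remains injective. The multiplier provided by (6) is then unique and differentiable in $A''$.

Fix $G\in\mathcal F$ and let $K(t)=F(A'+tBG)+tG$. Then

$$K(t)+J_{A'+BK(t)}\,q(t)=tG,\qquad c(A'+BK(t))=0.$$

Differentiating at $t=0$ gives $H_{M',q}\dot K+J_{M'}\dot q=G$, with $\dot K\in\mathcal K_{M'}$. Suppose $\Delta\in\mathcal K_{M'}$ is orthogonal to $H_{M',q}\mathcal K_{M'}$. Then $\langle\Delta,G\rangle=0$ for every $G$, so $\Delta=0$. The form $H_{M',q}$ is thus nonsingular on $\mathcal K_{M'}$. It is also positive semidefinite there by P.4, which proves (5c).

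*Step 3: (5b) holds at $A$.* By Lemma 5, choose $A_j\to A$ with $A_j\notin\mathcal E$. After discarding finitely many terms, there is $\varepsilon>0$ such that $A+BG$ and all $A_j+BG$ lie in $\mathcal U$ whenever $\|G\|<\varepsilon$. Put

$$F_j=F(A_j),\qquad M_j=M(A_j),\qquad L_j=\operatorname{range}J_{M_j}.$$

Since $F_j$ is a local minimum for $A_j$, part (ii) gives $F_j\in L_j$ and $\dim L_j=k$. We claim that

$$F(A_j+BG)=F_j-G\qquad\text{for all }G\in L_j\text{ with }\|G\|<\varepsilon. \tag{7}$$

The set of $G$ for which equality holds contains $0$ and is closed in this ball of $L_j$. We show that it is open.

At such a $G$ the closed loop matrix is $M_j$. So (5b) holds there, and Step 2 gives (5c). System (4) therefore has a locally unique solution for all nearby plants. Now let $G'\in L_j$ be near $G$. For the plant $A_j+BG'$, the feedback $F(A_j+BG')$ solves (4) by Step 1. The feedback $F_j-G'$ also solves (4), because its closed loop matrix is $M_j$ and it belongs to $L_j$. As $J_{M_j}$ is injective, both solutions, with their multipliers, tend to the solution at $G$ as $G'\to G$. They must therefore coincide for $G'$ close to $G$. The ball is connected, so (7) follows.

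Pass to a subsequence along which $L_j$ converges to a $k$-dimensional subspace $L$. Given $G\in L$ with $\|G\|<\varepsilon$, apply (7) to the orthogonal projection of $G$ onto $L_j$ and take the limit. We obtain $F(A+BG)=\hat F-G$, and hence $M(A+BG)=M$.

By (6), $\hat F-G\in\operatorname{range}J_M$ for all these $G$. Thus $L\subseteq\operatorname{range}J_M$, and $J_M$ has rank $k$. This is (5b). Steps 1 and 2 at $A'=A$ give (5a) and (5c). ∎

**Remark 7 (Comparison with the eigenvector conditions).** Let $k=n$ and let the poles be distinct. Then $\mathcal N(M)=\mathcal C(M)$ consists of the real matrices $LX^{\mathsf T}$, where $X$ is an eigenvector matrix of $M$ and $M^{\mathsf T}L=L\Lambda$. Conditions (5a) and (5b) become the stationarity and rank conditions of [1]. Condition (5c) replaces the Hessian condition of [1]. The latter has to be read on the kernel of the Jacobian and modulo rescalings of $X$, along which the cost is constant. □

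The theorem also determines the Jordan structure of optimal closed loops and gives global information.

**Corollary 8 (Structure and number of minima).** *For every $A$, the closed loop of a persistent local minimum has one Jordan block at each root of $p$. If $A\notin\mathcal E$ and (1) is feasible, then:*

*(i) every local minimum is persistent, and its closed loop matrix lies in $\Sigma_0$;*

*(ii) with $r=\operatorname{rank}B$, at most $\binom\nu k r^k\max\{1,r-1\}^{\nu-k}$ feasible feedbacks satisfy (5a);*

*(iii) the global minimum is unique. If the constraint $\|F\|^2\le\rho^2$ is added, with $\rho$ larger than the optimal norm, then Lasserre's semidefinite hierarchy for (1), with equations $c(A+BF)=0$, reaches the optimal value at a finite level.*

*Proof.* Suppose a root of a real irreducible factor $\pi$ of $p$ has several Jordan blocks. Then $\chi_M/\pi=(p/\pi)h_M$ annihilates $M$. So $p/\pi\in\ker J_M$, and (5b) fails. This proves the first sentence.

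Part (i) follows from Theorem 6 and (N2).

For (ii), the minors of $BF$ of order greater than $r$ vanish, so $c(A+BF)$ has degree at most $r$ in $F$. The other $\nu$ equations in (4) have degree at most $\delta=\max\{1,r-1\}$ in $F$ and at most one in $q$. By (N1), (N2) and Lemma 3, each real solution has an invertible Jacobian, and so is isolated over $\mathbb C$. The multihomogeneous Bézout theorem [16] bounds the number of isolated solutions by the coefficient of $x^\nu y^k$ in $(rx)^k(\delta x+y)^\nu$. This is the stated number.

In (iii), uniqueness is (N3). By [17, Thm. 1.1], the hierarchy converges finitely if the constraints are archimedean and every global minimizer satisfies linear independence of the active gradients, strict complementarity and second-order sufficiency. The ball constraint gives the archimedean property and is inactive at the minimizer. Conditions (5a)–(5c) give the rest. ∎

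Thus, for $k=n$ and $A\notin\mathcal E$, prescribing a diagonal $\Lambda$ with a repeated pole excludes every local minimum of (1). In the deadbeat case $p=s^n$, every local minimum for such a plant satisfies $(A+B\hat F)^{n-1}\ne0$. It has the longest possible settling time, whatever the number of inputs.

### A. Consequences for the non-sparse MGEAP

Without sparsity constraints, controllability guarantees transversality.

**Corollary 9 (Controllable pairs).** *Let $\bar{\mathsf F}=1_{m\times n}$ and let $(A,B)$ be controllable. Then every local minimum of (1), with any Jordan structure, satisfies*

$$\hat F^{\mathsf T}=-(qh_M)(M)B\quad\text{for some }q\in\mathcal P.$$

*Moreover, Theorem 6(ii) and Corollary 8(i)–(iii) apply to $A+BG$ for almost every $G\in\mathbb R^{m\times n}$.*

*Proof.* Let $F$ be feasible and $M=A+BF$. If $Z^{\mathsf T}\in\mathcal C(M)$ and $\mathcal B^*Z^{\mathsf T}=0$, then $ZM^jB=M^jZB=0$ for all $j$. Since $(M,B)$ is controllable, $Z=0$. So (N1) holds, and Theorem 6(iii) and Lemma 5 apply. ∎

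## IV. Local minima that are not persistent

For rational data and rational $\hat F$, checking (5a)–(5c) requires a characteristic polynomial, linear equations and a definiteness test. Persistence can therefore be decided in polynomial time. We now show that ordinary local optimality is harder.

**Theorem 10 (co-NP-hardness).** *Given rational $A,B,p$, a pattern $\bar{\mathsf F}$ and a feasible rational $\hat F$, deciding whether $\hat F$ is a local minimum of (1) is co-NP-hard. This remains true when $k=m=n$, the poles are distinct and real, each input uses two states, (5a) and (5b) hold, and $H_{M,q}\ge0$ on $\mathcal K_M$.*

*Proof.* Let $C$ be a rational symmetric $N\times N$ matrix with unit diagonal. Define $Q$ by $Q_{ii}=1$ and, for $i<j$, by $Q_{ij}=1$ and $Q_{ji}=-4C_{ij}$. Write $D_z=\operatorname{diag}(z)$, and set $\mu_i=2i$ and $\lambda_i=2i+1$. Take

$$B=\begin{bmatrix}Q&0\\0&I\end{bmatrix},\quad \bar{\mathsf F}=\begin{bmatrix}I&I\\I&I\end{bmatrix},\quad \hat F=\begin{bmatrix}D_\mu-I&0\\0&D_\mu\end{bmatrix},\quad A=\begin{bmatrix}D_\lambda&0\\0&D_\mu\end{bmatrix}-B\hat F,$$

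and $p=\prod_i(s-\lambda_i)(s-\mu_i)$. Here $\mathcal N(M)$ is the space of diagonal matrices, and $\mathcal B^*$ is the identity on it. So (5a) and (5b) hold.

*Feasible set.* Write $F=\hat F+\left[\begin{smallmatrix}D_a&D_x\\D_y&D_b\end{smallmatrix}\right]$ with $a,b,x,y$ small. The two lower blocks of $sI-A-BF$ commute. Hence $\chi_{A+BF}$ is the determinant of the $N\times N$ matrix whose $i$-th column is

$$(s-\lambda_i)(s-\mu_i-b_i)e_i-g_i(s)Qe_i,\qquad g_i(s)=a_i(s-\mu_i-b_i)+x_iy_i.$$

At $s=\lambda_i$, this determinant is $g_i(\lambda_i)$ times a factor that is nonzero near $\hat F$. So all the $\lambda_i$ are eigenvalues exactly when

$$x_iy_i=-a_i(1-b_i),\qquad i=1,\dots,N. \tag{8}$$

In that case $g_i(s)=a_i(s-\lambda_i)$, and the remaining eigenvalues are those of $S=D_\mu+D_b+QD_a$.

To first order, the eigenvalue of $S$ near $\mu_i$ is $\mu_i+a_i+b_i$. By the implicit function theorem, $S$ has eigenvalues $\mu_1,\dots,\mu_N$ exactly when $b=b(a)$, for an analytic map $b(a)=-a+O(\|a\|^2)$. The identity $\operatorname{tr}S^2=\sum_i\mu_i^2$ then gives

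$$\mu^{\mathsf T}(a+b)=2\sum_{i\ne j}C_{ij}a_ia_j+O(\|a\|^4).$$

*Cost.* On the feasible set near $\hat F$, it follows that

$$\tfrac12\|F\|^2-\tfrac12\|\hat F\|^2=\tfrac12(\|x\|^2+\|y\|^2)-\sum_ia_i+\|a\|^2+2\sum_{i\ne j}C_{ij}a_ia_j+O(\|a\|^3). \tag{9}$$

By (8), $(x,y)$ are local coordinates on the feasible set, and (9) equals $\frac12\|x+y\|^2$ up to terms of fourth order. Thus $H_{M,q}$ is positive semidefinite and singular on $\mathcal K_M$.

For fixed $a$, the least value of $\frac12(\|x\|^2+\|y\|^2)$ subject to (8) is $\sum_i|a_i|(1-b_i)$. It is attained with $x,y=O(\|a\|^{1/2})$. Split $a=a^+-a^-$ into its positive and negative parts. The least value of (9) for fixed $a$ is then

$$2\|a^-\|_1-2\|a^-\|^2+2a^{\mathsf T}Ca+O(\|a\|^3). \tag{10}$$

If $a^{\mathsf T}Ca<0$ for some $a\ge0$, then (10) is negative at small positive multiples of $a$, and $\hat F$ is not a local minimum.

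Suppose instead that $a^{\mathsf T}Ca>0$ for all nonzero $a\ge0$. We have $a^{\mathsf T}Ca=(a^+)^{\mathsf T}Ca^++O(\|a\|\|a^-\|)$. So for some $\gamma>0$ and all small $a$, (10) is at least $\|a^-\|_1+\gamma\|a^+\|^2-O(\|a\|^3)$. This is positive for small $a\ne0$. For $a=0$, (9) equals $\frac12(\|x\|^2+\|y\|^2)$. Hence $\hat F$ is a strict local minimum.

*Reduction.* Take a graph on $N$ vertices with adjacency matrix $\Gamma$ and independence number $\alpha$, and an integer $\ell\ge2$. The Motzkin–Straus theorem [18] states that the minimum of $a^{\mathsf T}(I+\Gamma)a$ over the standard simplex is $1/\alpha$. The matrix

$$C=\frac{(\ell-\frac12)(I+\Gamma)-1_{N\times N}}{\ell-\frac32}$$

has unit diagonal. The minimum of its quadratic form over the simplex is positive if $\alpha<\ell$ and negative if $\alpha\ge\ell$. So $\hat F$ is a local minimum exactly when the graph has no independent set of size $\ell$. The construction takes polynomial time. ∎

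The following examples, all with $B=I_2$, show that each condition in (5) can fail at a local minimum.

1. Let $A=\operatorname{diag}(1,-1)$, $\bar{\mathsf F}=I_2$ and $p=s^2$. The only feasible feedback is $\hat F=-A$. Since $M=0$, the space $\mathcal N(M)$ consists of the multiples of $I_2$, and (5a) fails. So transversality cannot be dropped from Theorem 6(iii).

2. Let $A=I_2$, $\bar{\mathsf F}=1_{2\times2}$ and $p=s^2$. Feasible feedbacks satisfy $\|F\|^2=\|A+F\|^2+2$, so $\hat F=-I_2$ is the global minimum. Condition (5a) holds with $q=1$, and (5b) fails.

3. Let $A=\operatorname{diag}(2,0)$, $\bar{\mathsf F}=1_{2\times2}$ and $p=(s-3)(s-2)$. This is the case $N=1$, $C=1$ of the construction above. The feedback $\hat F=\operatorname{diag}(1,2)$ is a strict local minimum that satisfies (5a) and (5b) but not (5c).

By Theorem 6(i), none of these minima is persistent.

## V. Conclusion

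For any input matrix, sparsity pattern and pole multiplicities, conditions (5a)–(5c) characterize the persistent local minima of the sparse MGEAP. For generic state matrices they characterize all local minima, and each optimal closed loop has one Jordan block per prescribed pole. A polynomial-time test for all local minima of all plants would imply P = NP. We have not determined whether this hardness remains without sparsity constraints, and we give no bound on the level of the hierarchy in Corollary 8.
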